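\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,enumerate}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\Zs}{\mathcal{Z}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{alg}{Algorithm}

\begin{document}

\title{Decision Procedures and Conditional Lower Bounds for the Existence of Prefix-Free Codes with Three or More Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For one or two channels, the existence of a prefix-free code with given codeword lengths can be decided in polynomial time.
In this paper, we study the problem for a fixed number $n\ge3$ of channels with arbitrary fixed alphabet sizes.
Suppose that the $m$ given lengths satisfy the Kraft inequality with equality, and that each of them is repeated a bounded number of times.
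We give a decision procedure which runs in time $2^{O(m^{1-1/n}\log^2m)}$.
When the bound on repetitions is a large enough constant, we show that the exponential time hypothesis (ETH) excludes time $2^{o(m^{1-1/n})}$.
For unrestricted lengths and $n\ge4$, the ETH excludes time $2^{o(m/\log m)}$, whereas time $2^{O(m\log m)}$ suffices.
We also obtain that the problem is NP-complete for every $n\ge3$, and that finding an optimal code is NP-hard if, in addition, the alphabet sizes are multiplicatively independent.
\end{abstract}

\section{Introduction}

A \emph{prefix-free code}, or \emph{prefix code}, lets a receiver identify each codeword as soon as it has arrived.
For a single channel, such a code exists if and only if the codeword lengths satisfy the Kraft inequality \cite{kraft}, and an optimal code is found by the Huffman procedure \cite{huffman}.

Yao and Yeung \cite{yao} introduced codes whose codewords are spread over $n$ channels, so that a codeword length is an $n$-tuple.
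The Kraft inequality is then necessary but not sufficient.
Yin, Ng, Shing, Lai and Wang \cite{decision} allowed different alphabet sizes and asked for an efficient procedure deciding whether a multiset of lengths belongs to a prefix code.
Their main theorem gives a polynomial-time procedure for $n=2$, which they later extended to construct the code \cite{construct}.

Less is known for $n\ge3$.
Every two-channel prefix code has a decoding tree \cite{mhuffman}, but this fails for three channels \cite{yao}, where codes without decoding trees can even compress strictly better \cite{selvage}.
The multichannel Huffman procedure of \cite{mhuffman} searches exponentially many merge sequences, and that paper leaves open whether a polynomial-time construction exists.
We are thus led to ask how much time the decision problem requires beyond two channels.

In this paper, we answer this question in two settings, assuming the exponential time hypothesis (ETH) and up to logarithmic factors in the exponent.
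The number of channels and the alphabet sizes are arbitrary constants, and $m$ is the number of codewords.
\begin{itemize}
\item Suppose that the Kraft inequality holds with equality and that no length occurs more than $\mu$ times.
We decide the problem in time $2^{O(\mu^{1/n}m^{1-1/n}\log^2m)}$, without assuming that the code has a decoding tree (Theorem~\ref{thm:alg}).
For $n\ge3$ and a sufficiently large constant $\mu$, the ETH excludes time $2^{o(m^{1-1/n})}$ (Theorem~\ref{thm:three}).
\item For unrestricted inputs, time $2^{O(m\log m)}$ suffices (Theorem~\ref{thm:brute}).
For $n\ge4$, the ETH excludes time $2^{o(m/\log m)}$ (Theorem~\ref{thm:four}).
\end{itemize}
The first lower bound comes from a reduction which also proves NP-completeness for all $n\ge3$ and all alphabet sizes.
So, unless $\mathrm{P}=\mathrm{NP}$, the question of \cite{decision} has a positive answer exactly when $n\le2$.
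For $n\ge3$ and multiplicatively independent alphabet sizes, such as $(2,3,5)$, it follows that finding an optimal code is NP-hard (Corollary~\ref{cor:opt}).
For three channels and unrestricted inputs, our upper and lower bounds do not match.

We work in the packing model of \cite{decision} and borrow several general techniques.
The algorithm uses tensor products of difference operators, as in sparse grids \cite{smolyak}, the shifting technique of \cite{shift}, and standard dynamic programming.
The exponent $1-1/n$, and the embedding of sparse instances into a grid, are familiar from geometric problems in fixed dimension \cite{marx,deberg}.
The pairing of two planar staircases in four dimensions follows ideas from geometric set cover \cite{chan,orthant}.
Here these techniques are applied in the space of codeword \emph{lengths}.
Lemmas~\ref{lem:local} and~\ref{lem:force} make this possible, and they are the main new ingredients.

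\section{Multichannel Prefix-Free Codes and Block Packing}

Let the $i$-th channel have the alphabet $\Zs_i=\{0,\ldots,q_i-1\}$, where $q_i\ge2$ and $1\le i\le n$.
All implicit constants may depend on $n$ and the $q_i$.
We write $\NN=\{0,1,\ldots\}$, denote the unit vectors by $e_i$, and put $e_J=\sum_{i\in J}e_i$.
Vectors are compared componentwise.
The \emph{level} $|v|$ of $v\in\NN^n$ is the sum of its coordinates, and $x^+$ is the componentwise positive part of $x$.

\begin{definition}[Prefix Codes]
A \emph{word} is a tuple $c=(c_1,\ldots,c_n)$ of strings $c_i\in\Zs_i^*$.
Its \emph{length} is the vector of the lengths of these strings.
Two words are \emph{prefix free} if, in some channel, neither string is a prefix of the other.
A \emph{prefix code} is a list of pairwise prefix-free words.
\end{definition}

\begin{definition}[Containers and Blocks]
Let $\Lambda$ be at least the length of every string under consideration.
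The \emph{container} is $U=\prod_i\Zs_i^\Lambda$.
The \emph{block} of a word $c$ consists of all $y\in U$ such that $c_i$ is a prefix of $y_i$ for every $i$.
Its \emph{length} is the length $\ell$ of $c$, and its \emph{volume} is $\prod_iq_i^{-\ell_i}$.
\end{definition}

Two words are prefix free if and only if their blocks are disjoint \cite[Thm.~3]{decision}.
Hence the lengths $\ell^1,\ldots,\ell^m$ of a prefix code satisfy the Kraft inequality
\begin{equation}\label{eq:kraft}
\sum_{j=1}^m\prod_{i=1}^nq_i^{-\ell^j_i}\le1,
\end{equation}
with equality exactly when the blocks partition $U$.

To \emph{cut} a block along channel $i$ is to split it into the $q_i$ blocks obtained by appending one symbol in that channel.
A code is \emph{tree-decodable} if its blocks are distinct pieces of a partition of $U$ obtained by successive cuts.
The cuts are the internal nodes of a decoding tree \cite{selvage}.

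\begin{lemma}\label{lem:overlap}
Let $A$ and $B$ be blocks of lengths $\alpha$ and $\beta$.
\begin{enumerate}[i)]
\item If they overlap, then $A$ covers exactly the fraction $\prod_iq_i^{-(\alpha_i-\beta_i)^+}$ of $B$.
In particular, $B\subseteq A$ if also $\alpha\le\beta$.
\item If both overlap a block of length $\gamma$, and no $i$ satisfies both $\alpha_i>\gamma_i$ and $\beta_i>\gamma_i$, then they overlap each other.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
In each channel, the projections of two blocks are nested or disjoint, which gives i).
For ii), in each channel the projection of $A$ or that of $B$ contains the projection of the third block, and so meets the other one.
\end{IEEEproof}

\section{Decision Procedures for Multichannel Prefix-Free Codes}

\subsection{Problem Formulation}

\begin{definition}[Existence Problem]
An \emph{input} is a list $\ell^1,\ldots,\ell^m\in\NN^n$ with $m\ge2$.
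The \emph{existence problem} asks whether a prefix code has these lengths.
The input is \emph{complete} if equality holds in \eqref{eq:kraft}.
Its \emph{multiplicity} $\mu$ is the largest number of times that one length occurs.
\end{definition}

Our upper bounds allow lengths written in binary, and our lower bounds hold for lengths written in unary.
Running times omit a factor polynomial in the input size.
Throughout this section, $L=\lfloor\log_2m\rfloor+1$, so that $2^L>m$.

\begin{definition}[Relabelings and Normal Lists]
A \emph{relabeling} consists of one bijection $\Zs_i^*\to\Zs_i^*$ per channel which preserves lengths and the prefix relation.
A list of words is \emph{normal} if every string in it has the form $u$ or $u\sigma0\cdots0$.
Here $\sigma$ is a symbol, and $u$ is empty or a prefix of the string of an earlier word in the same channel.
\end{definition}

A relabeling permutes $U$ and maps blocks to blocks of the same length.

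\begin{lemma}\label{lem:normal}
If a word is appended to a normal list, then some relabeling fixes the earlier words and makes the whole list normal.
Consequently, every list can be relabeled into a normal list in polynomial time.
There are at most $\prod_i(r(\Lambda+1)q_i)^r$ normal lists of $r$ words with given lengths.
\end{lemma}

\begin{IEEEproof}
In each channel, let $u$ be the longest prefix of the new string which is empty or a prefix of an earlier string.
If the new string is not $u$, write it as $u\sigma v$.
No earlier string begins with $u\sigma$, so a relabeling which moves only extensions of $u\sigma$ turns $v$ into zeros.
The count follows by choosing $u$ and $\sigma$.
\end{IEEEproof}

\begin{theorem}\label{thm:brute}
The existence problem is in NP and can be decided in time $2^{O(m\log m)}$.
\end{theorem}

\begin{IEEEproof}
Let $a<b$ be consecutive elements of $\{0,\ell^1_i,\ldots,\ell^m_i\}$ with $b-a>L$.
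Subtract $b-a-L$ from every $\ell^j_i\ge b$.
This does not change the answer.
To convert a code in either direction, replace the symbols lying in the gap by pairwise distinct strings of the required length, which is at least $L$.
The affected words become pairwise prefix free, and their relations to the other words are unchanged.
After doing this for all gaps we may take $\Lambda=mL$.
A code is now a certificate of polynomial size, and by Lemma~\ref{lem:normal} it suffices to try $2^{O(m\log m)}$ normal lists.
\end{IEEEproof}

\subsection{The Algorithm}

For a complete input, the indicator functions of the blocks must add up to $1$.
We split this identity into equations, each of which involves only codewords of nearby lengths.

\begin{definition}[Windows, Patterns and Local Equations]
The \emph{window} of the $j$-th codeword $c^j$ is
\[
W_j=\{a\in\NN^n:\ell^j_i-L\le a_i\le\ell^j_i\text{ for all }i\}.
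\]
A \emph{pattern} for $c^j$ is a family of bits $\theta^j_i(t)$, $t\ge-1$, which equal $1$ for $t\ge\ell^j_i$ and $0$ for $t<\max\{0,\ell^j_i-L\}$.
Let $f^j_{i,t}$ be the function on $U$ whose value is $\theta^j_i(t)$ if $y_i$ begins with the first $\min\{t,\ell^j_i\}$ symbols of $c^j_i$, and $0$ otherwise.
In particular, $f^j_{i,-1}=0$.
Put
\[
h^j_a=\prod_{i=1}^n\bigl(f^j_{i,a_i}-f^j_{i,a_i-1}\bigr).
\]
The \emph{local equation} at $a\in\NN^n$ is the identity of functions
\begin{equation}\label{eq:local}
\sum_{j:\,a\in W_j}h^j_a=\begin{cases}1&\text{if }a=0,\\0&\text{otherwise.}\end{cases}
\end{equation}
\end{definition}

Each codeword has at most $2^{nL}=m^{O(1)}$ patterns.
We have $h^j_a=0$ for $a\notin W_j$, and only the equations at the points of $\mathcal{A}=\{0\}\cup\bigcup_jW_j$ are nontrivial.

We order $\mathcal{A}$ as follows.
Let $s=\lceil(m/\mu)^{1/n}\rceil$.
For each $i$, choose $\rho_i\in\{0,\ldots,s-1\}$ minimizing the number of $j$ with
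\begin{equation}\label{eq:shift}
(\ell^j_i-\rho_i)\bmod s<L.
\end{equation}
Partition $\ZZ^n$ into cubes of side $s$ whose lowest corners lie in $\rho+s\ZZ^n$.
List $\mathcal{A}$ cube by cube, and within a cube by nondecreasing first coordinate.
An index $j$ is \emph{active} from the first to the last point of $W_j$ in this order.

\begin{alg}[Decision procedure for complete inputs]\label{alg:main}
Reject if some $\ell^j_i\ge m$, and otherwise put $\Lambda=m$.
Keep a table of normal lists of words with patterns, initially containing only the empty list.
For each $a\in\mathcal{A}$ in order, do the following.
\begin{enumerate}[1)]
\item For each $j$ which becomes active at $a$, extend every list in all normal ways by a word of length $\ell^j$, with all possible patterns.
\item Delete the lists which violate the local equation at $a$.
\item Drop from every list the words which are active for the last time.
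Normalize the lists by Lemma~\ref{lem:normal} and remove duplicates.
\end{enumerate}
Accept if and only if the final table is nonempty.
\end{alg}

\begin{theorem}\label{thm:alg}
On complete inputs of multiplicity $\mu$, Algorithm~\ref{alg:main} decides the existence problem in time $2^{O(\mu^{1/n}m^{1-1/n}\log^2m)}$.
\end{theorem}

This bound is $2^{o(m)}$ whenever $\mu=o(m/\log^{2n}m)$.
The proof takes the next two subsections.

\subsection{Properties of the Solutions}

\begin{lemma}\label{lem:local}
The blocks of $c^1,\ldots,c^m$ partition $U$ if and only if there are patterns for which all local equations hold.
\end{lemma}

\begin{IEEEproof}
Let $I_j$ be the indicator function of the $j$-th block.
For any pattern, the sum $\sum_ah^j_a$ telescopes in each channel and equals $I_j$.
Adding all local equations therefore gives $\sum_jI_j=1$, i.e., the blocks partition $U$.

Conversely, suppose that $\sum_jI_j=1$.
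For $0\le t\le\Lambda$ and $u\in\Zs_i^t$, choose an extension $\varphi_i(u)\in\Zs_i^\Lambda$ of $u$ which begins with no string $c^j_i$ of length greater than $t+L$.
If $t+L\ge\Lambda$, there is nothing to avoid.
Otherwise, $u$ has $q_i^L>m$ extensions of length $t+L$, and we may continue any one which is not a prefix of a string $c^j_i$.

Write $x|_t$ for the first $t$ symbols of $x$.
For a function $g$ on $U$, let $(S_{i,t}g)(y)$ be the value of $g$ after $y_i$ is replaced by $\varphi_i(y_i|_t)$, and let $S_{i,-1}=0$.
These operators are linear.
On a product of functions of single channels, $S_{i,t}$ acts only on the $i$-th factor.

For $0\le t<\ell^j_i$, put $\theta^j_i(t)=1$ if $\varphi_i(c^j_i|_t)$ begins with $c^j_i$, and $\theta^j_i(t)=0$ otherwise.
This bit vanishes for $t<\ell^j_i-L$, so we have defined a pattern.
The operator $S_{i,t}$ maps the $i$-th factor of $I_j$ to $f^j_{i,t}$.
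Indeed, for $t\ge\ell^j_i$ it leaves the factor unchanged.
For $0\le t<\ell^j_i$, the string $\varphi_i(y_i|_t)$ begins with $c^j_i$ if and only if $y_i|_t=c^j_i|_t$ and $\theta^j_i(t)=1$.

For $a\in\mathcal{A}$, the operator $\prod_i(S_{i,a_i}-S_{i,a_i-1})$ thus maps $I_j$ to $h^j_a$.
It maps the constant $1$ to $1$ if $a=0$, and to $0$ otherwise.
Applying it to $\sum_jI_j=1$ gives \eqref{eq:local}.
\end{IEEEproof}

\begin{lemma}\label{lem:width}
At most $O(L\mu^{1/n}m^{1-1/n})$ indices are active at any point of $\mathcal{A}$.
\end{lemma}

\begin{IEEEproof}
By averaging over $\rho_i$, at most $nLm/s$ indices satisfy \eqref{eq:shift} for some $i$.
The window of any other index $j$ lies in a single cube.
If such a $j$ is active at $a$, then $\ell^j$ lies in the cube of $a$ and $a_1\le\ell^j_1\le a_1+L$.
At most $\mu(L+1)s^{n-1}$ indices have this property.
The bound follows from $(m/\mu)^{1/n}\le s\le2(m/\mu)^{1/n}$.
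\end{IEEEproof}

\subsection{Correctness and Time Complexity}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:alg}]
Suppose that $m$ blocks partition $U$.
Fixing all components except the $i$-th gives a complete single-channel prefix code with at most $m$ words, whose depth is less than $m$.
So the initial rejection is correct.

Relabelings preserve the local equations when the patterns are kept unchanged.
Consider the assignments of words and patterns to the indices activated so far which satisfy the equations checked so far.
After each step, the table consists, up to relabelings, of exactly the restrictions of these assignments to the indices not yet dropped.
For Step 1), this follows from Lemma~\ref{lem:normal}, with each relabeling applied to the dropped words as well.
For Step 2), it holds because the equation at $a$ involves only active indices.
For Step 3), it is immediate.
Correctness now follows from Lemma~\ref{lem:local}.

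There are at most $m(L+1)^n+1$ rounds.
By Lemmas~\ref{lem:normal} and~\ref{lem:width}, the table always has $m^{O(L\mu^{1/n}m^{1-1/n})}$ entries.
A local equation is a linear relation among the indicators of $O(m)$ blocks.
In lexicographic order each block is a product of intervals, and their endpoints divide $U$ into $m^{O(1)}$ boxes on which both sides are constant.
So an equation can be checked in polynomial time, which gives the stated bound.
\end{IEEEproof}

\section{Lower Bounds for Three or More Channels}

The ETH asserts that, for some $\varepsilon>0$, 3-SAT with $N$ variables cannot be solved in time $2^{\varepsilon N}$.
It excludes time $2^{o(N)}$ for 3-SAT with $N$ variables and clauses in total \cite{ipz}, and for 3-coloring of $N$-vertex graphs of maximum degree four \cite[Lem.~1]{cygan}.
The latter problem is NP-complete \cite{gjs}.

\begin{theorem}\label{thm:three}
For every $n\ge3$ and all $q_1,\ldots,q_n\ge2$, there is a constant $\mu_0$ such that the existence problem is NP-complete on complete inputs of multiplicity at most $\mu_0$.
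Unless the ETH fails, it cannot be decided on these inputs in time $2^{o(m^{1-1/n})}$.
\end{theorem}

\begin{theorem}\label{thm:four}
Let $n\ge4$ and $q_1,\ldots,q_n\ge2$.
Unless the ETH fails, the existence problem on unrestricted inputs cannot be decided in time $2^{o(m/\log m)}$.
\end{theorem}

In both reductions, an input which has a prefix code also has a tree-decodable one.
The lower bounds therefore apply to the existence of tree-decodable codes as well.

\subsection{Problem Formulation}

We arrange the lengths along a tree in $\NN^n$.
At each node, only a bounded number of small blocks can remain free, and the shape of their union carries information down the tree.
In this section, $i,j,k,l$ denote channels unless stated otherwise.

Let $R=\max_iq_i$.
Fix an integer $D$ so large that
\begin{equation}\label{eq:D}
nR\sum_{d\ge1}(2d+9)^n2^{-Dd}<\frac1R,
\end{equation}
and put $Q_i=q_i^D$.
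Then $Q_i/q_i>nR$.
For $v\in\NN^n$, a \emph{$v$-cell} is a block of length $Dv$.
If $v_k\ge1$, a \emph{$k$-rod at $v$} is a block of length $Dv-e_k$.
It is a union of $q_k$ $v$-cells.

\begin{definition}[Scaffolds]
A \emph{scaffold} is a finite set $T\subset\NN^n$ containing the root $0$ such that every other node $v\in T$ has exactly one $i$ with $v-e_i\in T$.
We call $v-e_i$ the \emph{parent} and $i$ the \emph{direction} of $v$.
The root must have exactly one child.
Some other nodes are marked as \emph{switches}; a switch has at most one child and two distinct \emph{types} $k,l\in\{1,\ldots,n\}$.
If $\delta_v$ is the number of children of $v$, put
\[
r_v=\begin{cases}
1&\text{if $v$ is the root,}\\
\max\{q_k,q_l\}&\text{if $v$ is a switch of types $k,l$,}\\
R\max\{1,\delta_v\}&\text{otherwise.}
\end{cases}
\]
For a child $v$ of $u$, put $a_v=r_u/\delta_u$.
\end{definition}

Note that $a_v$ is a positive integer and $r_v\le nR$.

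Consider any tree in $\NN^n$ rooted at $0$ whose edges are steps $e_i$.
To \emph{double} it, multiply all nodes by $2$ and insert the midpoints of the edges.
Afterwards each nonroot node has exactly one lower neighbor, since every node has at most one odd coordinate and a midpoint is present only if its edge is.

\begin{definition}[Tests]
A \emph{test} consists of a set $J$ of at least two channels and leaves $w^i$, $i\in J$, of a common level $t$.
Its \emph{apex} $p$ is the componentwise maximum of these leaves.
We require the following.
\begin{enumerate}[(T1)]
\item $w^i_i=p_i$ and $w^j_i<p_i$ for all distinct $i,j\in J$.
\item The leaves $w^i$ are the only nodes $v$ of level $t$ with $v\le p$.
\item For each $d\ge1$, at most $(2d+9)^n$ nodes $v$ of level $t$ have $|(v-p)^+|=d$.
\end{enumerate}
\end{definition}

Condition (T3) holds for every point $p$ with $|p|\le t+8$, because all coordinates of $v-p$ then lie between $-d-8$ and $d$.

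\begin{definition}[Designs]
A \emph{design} is a scaffold with a family of tests, and it defines an input as follows.
A nonroot node $v$ of direction $i$ contributes $a_vQ_i-r_v$ blocks of length $Dv$.
A test contributes one block of length $Dp-e_J$, called its \emph{probe}.
A design must be of one of two kinds.
\begin{itemize}
\item In an \emph{open} design, all leaves have the same level, and there are no further blocks.
\item In a \emph{closed} design, each leaf belongs to exactly one test.
Each test also contributes
\[
\sum_{i\in J}r_{w^i}\prod_{k=1}^nQ_k^{p_k-w^i_k}-\prod_{i\in J}q_i
\]
blocks of length $Dp$, called \emph{fillers}.
\end{itemize}
\end{definition}

The number of fillers is positive by (T1) and $Q_k/q_k>R$.
The probe and the fillers have the total volume of $r_{w^i}$ $w^i$-cells, summed over $i\in J$.
Likewise, for a nonleaf $u$, the volume of $r_u$ $u$-cells is the sum, over its children $v$, of the volumes of the blocks of $v$ and of $r_v$ $v$-cells.
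Adding these identities shows that the input of a closed design is complete.

\subsection{Properties of the Solutions}

The first lemma applies to every prefix code, whether or not it is tree-decodable.

\begin{lemma}\label{lem:force}
Suppose that the input of a design has a prefix code.
Then every node $v$ has a \emph{pool} $P_v$, which is a union of $r_v$ $v$-cells, such that the following hold.
\begin{enumerate}[i)]
\item Every test has an $i\in J$ such that $P_{w^i}$ contains an $i$-rod at $w^i$.
\item Let $v$ have parent $u$ and a direction other than $k$.
If $P_v$ contains a $k$-rod at $v$, then $P_u$ contains a $k$-rod at $u$.
\item The pool of a switch $v$ of types $k,l$ does not contain both a $k$-rod and an $l$-rod at $v$.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
Give \emph{stage} $t$ to the blocks of the nodes of level $t+1$, and to the blocks of the tests whose leaves have level $t$.
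Let $F_t$ be the part of $U$ not covered by blocks of stages less than $t$.
We construct the pools level by level, so that each pool lies in the pool of its parent and $F_t$ is the disjoint union of the pools of level $t$.
We start with $P_0=U$.
Assume that this holds at level $t$.

\begin{claim}\label{cl:far}
Let $p$ be a node of level $t+1$, or the apex of a test whose leaves have level $t$.
Let $B$ be a block of length at most $Dp$.
The pools $P_v$ with $|v|=t$ and $v\not\le p$ together cover less than the fraction $1/R$ of $B$.
\end{claim}

To see this, note that a $v$-cell covers at most the fraction $2^{-D|(v-p)^+|}$ of $B$, by Lemma~\ref{lem:overlap}.
The claim follows from (T3), $r_v\le nR$ and \eqref{eq:D}.
All blocks of stage $t$ lie in $F_t$, and we now locate them.

\emph{Blocks of nodes.}
Let $v$ have level $t+1$, parent $u$ and direction $i$.
The only node of level $t$ which is at most $v$ is $u$.
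By Claim~\ref{cl:far}, each block of $v$ overlaps a cell of $P_u$, and hence lies in that cell.
Different children of $u$ have different directions, so their blocks cannot share a $u$-cell, by Lemma~\ref{lem:overlap}~ii).
As $r_v<Q_i$, the $a_vQ_i-r_v$ blocks of $v$ need at least $a_v$ cells of $P_u$.
The numbers $a_v$ add up to $r_u$, so each child uses exactly $a_v$ cells.
In these cells exactly $r_v$ $v$-cells remain free, and we let $P_v$ be their union.

\emph{Probes.}
Let $B$ be the probe of a test.
By (T1), the length of a $w^i$-cell exceeds that of $B$ only in channel $i$, and there by exactly one.
By Lemma~\ref{lem:overlap}~ii) and the disjointness of the pools, at most one $P_{w^i}$ overlaps $B$.
By (T2) and Claim~\ref{cl:far}, there is such a pool, and it covers more than $1-1/R$ of $B$.
This fraction is a multiple of $1/q_i$, so $B\subseteq P_{w^i}$.
Now $B$ lies in a unique $i$-rod at $w^i$ and overlaps all its cells.
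These cells belong to $P_{w^i}$, which proves i).

\emph{Fillers.}
By (T2) and Claim~\ref{cl:far}, each filler overlaps a cell of some $P_{w^i}$, and so lies in it.
Comparing volumes, the probe and the fillers cover $\bigcup_{i\in J}P_{w^i}$ exactly.

Thus the pools of the leaves are used up in a closed design, while an open design has leaves only at its last level.
This completes the induction.

For ii), we have $u_k=v_k$.
The given rod lies in a $k$-rod at $u$ and overlaps all its cells.
Since $P_v\subseteq P_u$, these cells belong to $P_u$.
For iii), a $k$-rod and an $l$-rod at $v$ share at most one cell, and $q_k+q_l-1>\max\{q_k,q_l\}$.
\end{IEEEproof}

For the converse direction, we specify where the rods are to be kept.

\begin{definition}[Lanes]
A \emph{$k$-lane} is a connected set of nonroot nodes such that its first node, the one nearest to the root, has direction $k$, and its other nodes have directions other than $k$.
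Every switch in it must have $k$ as a type.
\end{definition}

\begin{lemma}\label{lem:lane}
Given pairwise disjoint lanes, $U$ can be cut successively into the blocks contributed by the nodes and, for each leaf $w$, pieces whose union consists of $r_w$ $w$-cells.
These pieces are single $w$-cells, except that one is a $k$-rod at $w$ if $w$ lies in a $k$-lane.
\end{lemma}

\begin{IEEEproof}
We proceed from the root.
Each node $v$ with parent $u$ receives pieces whose union consists of $a_v$ $u$-cells.
They are single cells, except that one is a $k$-rod at $u$ if $u$ and $v$ lie in the same $k$-lane.
The child of the root receives $U$.

Let $v$ have direction $i$.
If $v$ lies in a $k$-lane, we first produce at least $n$ $k$-rods at $v$.
If $v$ is the first node of the lane, we cut a $u$-cell along channel $k$ into $Q_k/q_k$ rods.
Otherwise, we cut the received rod along channel $i$ into $Q_i$ rods.
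We keep one rod for each child in the same lane, or one rod if $v$ is a leaf.
In all cases, everything else is cut into $v$-cells.

If $v$ lies in a $k$-lane, then $r_v\ge q_k$ and each child is to receive at least $q_k$ cells.
So we can add single $v$-cells to the kept rods to obtain the pieces for the children, or for $v$ itself if it is a leaf.
This takes $r_v$ $v$-cells in total, and the other $a_vQ_i-r_v$ are the blocks of $v$.
\end{IEEEproof}

By (T1), we have $Dw^i-e_i\le Dp-e_J$.
Hence the probe of a test can be cut out of any $i$-rod at $w^i$.

\subsection{The Reduction for Unrestricted Inputs}

We begin with the shorter of the two reductions.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:four}]
Take a 3-SAT formula with $N$ variables and clauses in total, repeating literals so that each clause has three.
Let $s$ be a power of two with $2N\le s<4N$.

Define trees $G_s\subset\NN^2$ recursively.
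The tree $G_1$ is a point.
The tree $G_s$ consists of the segments from $0$ to $(s/2,0)$ and to $(0,s/2)$, with a translate of $G_{s/2}$ rooted at each end.
All its nodes have level less than $s$, so the two translates are disjoint.
It has $s\log_2s$ edges, and its leaves are $(b,s-1-b)$ for $0\le b<s$.

Join $0\in\NN^n$ by segments to $se_1$ and $se_3$.
Attach $G_s$ at $se_1$ in channels $1,2$, and at $se_3$ in channels $3,4$.
Double this tree.
Extend each leaf of the first copy by the steps $e_2,e_1$, and each leaf of the second by the steps $e_4,e_3$.
Finally, translate by $e_1$ and add $0$ as a new root.
The parities of the coordinates show that the appended nodes also have only one lower neighbor.
We obtain a scaffold with $O(s\log s)$ nodes and leaves
\begin{align*}
\alpha^b&=(2s+2b+2)e_1+(2s-2b-1)e_2,\\
\beta^b&=e_1+(2s+2b+1)e_3+(2s-2b-1)e_4\qquad(0\le b<s),
\end{align*}
all of level $4s+1$.
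Mark each $\alpha^b$ as a switch of types $1,2$, and each $\beta^b$ as a switch of types $3,4$.

We describe a test by its pairs $(w^i,i)$, and number the variables and clauses from $0$.
Represent the $b$-th variable by $(\alpha^b,1)$ and its negation by $(\alpha^b,2)$.
If the literals of the $c$-th clause are represented by $\xi_1,\xi_2,\xi_3$, introduce the tests
\begin{equation}\label{eq:tests}
\{\xi_1,(\beta^{2c},3)\},\qquad
\{\xi_2,(\beta^{2c},4),(\beta^{2c+1},3)\},\qquad
\{\xi_3,(\beta^{2c+1},4)\}.
\end{equation}
Condition (T1) is read off from the coordinates.
For a leaf $v$ of either family, $|(v-p)^+|$ is twice the distance from its index to the indices of that family used by the test.
This gives (T2) and (T3).
We have an open design with $m=O(N\log N)$.

Suppose that a prefix code exists, and apply Lemma~\ref{lem:force}.
Make the $b$-th variable true if and only if the pool of $\alpha^b$ contains a $1$-rod.
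By part iii), a literal is true whenever its leaf has a rod of its type.
If the $c$-th clause were false, the first and third tests in \eqref{eq:tests} would force a $3$-rod at $\beta^{2c}$ and a $4$-rod at $\beta^{2c+1}$.
The second test would then contradict parts i) and iii).

Conversely, take a satisfying assignment, and select at each $\alpha^b$ representing a variable the type of the true literal.
At $(\beta^{2c},\beta^{2c+1})$ select the types $(4,4)$, $(3,4)$ or $(3,3)$, according as $\xi_1$, $\xi_2$ or $\xi_3$ is the first true literal.
Every test then contains a selected pair.
A leaf alone is a lane of type $1$ or $3$, and a leaf with its parent is a lane of type $2$ or $4$.
So Lemma~\ref{lem:lane} provides all selected rods.

A rod may have to serve several tests.
Every probe is longer by at least $2s$ in channel $3$ than the rods at the $\alpha^b$, and by at least $2s$ in channel $1$ than the rods at the $\beta^b$.
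Cutting each rod to this additional depth gives at least $4^s$ parts, which exceeds the number of tests.
We cut each probe out of a separate part and obtain a tree-decodable code.

An algorithm with running time $2^{o(m/\log m)}$ would thus solve 3-SAT in time $2^{o(N)}$.
\end{IEEEproof}

\subsection{The Reduction for Complete Inputs}

To keep the number of fillers per test bounded, a closed design must use leaves which are close to each other.
We therefore start from a graph with short edges.
The next lemma is a variant of the grid embeddings in \cite{marx,deberg}.

\begin{lemma}\label{lem:graph}
Let $n\ge3$, and let $G$ have $N$ vertices and maximum degree at most four.
In polynomial time we can construct a graph $H$ and a map $\pi\colon V(H)\to\{1,\ldots,K\}^n$, where $K=O(N^{1/(n-1)})$, such that
\begin{enumerate}[i)]
\item $H$ is 3-colorable if and only if $G$ is;
\item $\|\pi(u)-\pi(v)\|_\infty\le1$ for every edge $uv$ of $H$; and
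\item every point has $O(1)$ preimages.
\end{enumerate}
\end{lemma}

\begin{IEEEproof}
The proof is given in the Appendix.
\end{IEEEproof}

\subsubsection*{The formula}

Delete the isolated vertices of $H$.
For a color $c\in\{1,2,3\}$, let $(c,c',c'')$ be the cyclic rotation of $(1,2,3)$ beginning with $c$.
Take a variable $X_{v,c}$ for each vertex and color, and a variable $Y_{uv,c}$ for each arbitrarily oriented edge and color.
Give the literals
\[
X_{v,c},\quad\neg X_{v,c},\quad Y_{uv,c},\quad\neg Y_{uv,c}
\qquad\text{the \emph{types}}\qquad c,\quad c',\quad c,\quad c'',
\]
respectively.
Let $\Phi$ consist of the clauses
\[
X_{v,1}\vee X_{v,2}\vee X_{v,3},\qquad
\neg X_{u,c}\vee Y_{uv,c},\qquad
\neg X_{v,c}\vee\neg Y_{uv,c}.
\]
Then $\Phi$ is satisfiable if and only if $H$ is 3-colorable.
Every literal occurs in $\Phi$, two clauses share at most one variable, and a variable lies in at most one clause with three literals.
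The literals of a clause $C$ have distinct types.
We write $J$ for the set of these types, and $X^i$ for the variable whose literal in $C$ has type $i$.

\subsubsection*{Positions}

Put
\[
\lambda(X_{v,c})=\pi(v)+e_c,\qquad
\lambda(Y_{uv,c})=\pi(u)+3e_c-2e_{c'}+3e_{c''}.
\]
After translating $\pi$, these points lie in $\NN^n$.
By Lemma~\ref{lem:graph}~ii), every clause satisfies $\lambda(X^i)_i>\lambda(X^j)_i$ for distinct $i,j\in J$.
Define $\lambda(C)_i=\lambda(X^i)_i$ for $i\in J$, and $\lambda(C)_i=1+\max_{j\in J}\lambda(X^j)_i$ for $i\notin J$.
Then
\begin{equation}\label{eq:order}
1\le\lambda(C)_j-\lambda(X^i)_j\le5\qquad(i\in J,\ j\ne i).
\end{equation}

Call the variables and clauses \emph{gadgets}.
By Lemma~\ref{lem:graph}~iii), we can greedily assign labels $\chi(g)\in\{1,\ldots,\Gamma-1\}$, with $\Gamma=O(1)$, so that distinct gadgets with $\|\lambda(g)-\lambda(g')\|_\infty\le10$ have distinct labels.
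Let $M=10\Gamma$.
The \emph{center} of a gadget $g$ has coordinates
\[
z(g)_i=M\lambda(g)_i+10\chi(g),
\]
except that $z(C)_i=z(X^i)_i$ for a clause $C$ and $i\in J$.
By \eqref{eq:order}, we have $z(C)_j\ge z(X^i)_j+20$ for $i\in J$ and $j\ne i$.

\subsubsection*{Connections}

A \emph{route} from $x$ to $y\ge x$ is a lattice path which raises the coordinates to their final values one after another.
We draw four kinds of \emph{connections}, with all edges oriented in the positive direction.
\begin{itemize}
\item The \emph{grid} consists of the axis-parallel lines whose $n-1$ constant coordinates are multiples of $M$.
It is restricted to a cube $[0,MK']^n$, $K'=O(K)$, containing all centers.
\item The \emph{feed} of a variable $X$ is a route from $M\lambda(X)$ to $z(X)-e_1-e_2-e_3$.
\item Let the literals of $X$ have types $k,l$, and let $\{k,l,o\}=\{1,2,3\}$.
The \emph{core} of $X$ continues from the end of the feed by the steps $e_l,e_k,e_o$ to $z(X)$.
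It then forks to $z(X)+e_l$, the \emph{exit} of the literal of type $k$, and to $z(X)+e_k$, the exit of the literal of type $l$.
\item A clause $C$ has one \emph{wire} for each $i\in J$.
It is a route from the exit of its literal of type $i$ to the \emph{terminal} $z(C)-2(e_J-e_i)$.
If $J=\{i,j\}$, coordinate $j$ is raised last.
\end{itemize}
Note that coordinate $i$ is constant on a wire of type $i$.

We say that a feed or core \emph{involves} its variable, and that a wire involves its clause and all variables of that clause.
If $y$ lies on a connection involving $g$, then $\lfloor y/M\rfloor$ is within distance $5$ of $\lambda(g)$ in every coordinate, by \eqref{eq:order}.
So the gadgets involved in the connections through one point have distinct labels.

For a point on a core, call all its coordinates \emph{fixed}.
For a point on another connection, choose a straight segment of the connection containing it, and call the $n-1$ coordinates constant on that segment fixed.
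Modulo $M$, a fixed coordinate is one of the following:
\begin{enumerate}[(a)]
\item $0$, on the grid or a feed;
\item $10\chi(X)+\varepsilon$ with $|\varepsilon|\le1$, on the feed of $X$, its core, or a wire leaving one of its exits;
\item $10\chi(C)$, on a wire of $C$;
\item $10\chi(X)-2$, on a wire of the clause with three literals which contains $X$.
\end{enumerate}
The order of raising the coordinates is what excludes (d) for clauses with two literals.

\begin{claim}\label{cl:disjoint}
Connections meet only in the following ways: the grid and the feeds may meet each other, wires of the same literal may meet each other, a feed meets its core at its end, and a wire meets its core at its exit.
\end{claim}

\begin{IEEEproof}
At a common point of two connections, at least $n-2\ge1$ coordinates are fixed for both.
The residue of such a coordinate determines the case among (a)--(d) and the gadget named in it.
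In case (a), each connection is the grid or a feed.

In case (b), both belong to one variable $X$.
Its feed lies below the start of its core.
Its wires of type $k$ lie in $\{y\ge z(X)+e_l:y_k=z(X)_k\}$, and its wires of type $l$ lie in $\{y\ge z(X)+e_k:y_l=z(X)_l\}$.
These two sets are disjoint from each other and from the feed, and they meet the core only at the exits.

In cases (c) and (d), both are wires of one clause $C$.
For distinct $i,j\in J$, we have $y_i=z(C)_i$ on the wire of type $i$, and $y_i\le z(C)_i-2$ on the wire of type $j$.
So they do not meet.
\end{IEEEproof}

\begin{claim}\label{cl:empty}
Suppose that a point $y$ of a connection satisfies $y\le z(C)$ and has the level of the terminals of $C$.
Then the connection is a wire of $C$, and $y$ is its terminal.
\end{claim}

\begin{IEEEproof}
We have $|z(C)-y|=2(|J|-1)\le4$, so $\lfloor y/M\rfloor=\lambda(C)$.
Thus distinct gadgets among $C$, its variables, and those involved in the connection have distinct labels.
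A fixed coordinate $y_i$ is within $2$ of a multiple of $10$, and that multiple must be $z(C)_i$.
By (a)--(d), the connection involves $X^i$ if $i\in J$, and involves $C$ if $i\notin J$.
There are at least two fixed coordinates, so it involves $C$ or two variables of $C$.
As two clauses share at most one variable, it is a wire of $C$.
The terminal is the only point of this wire with the given level.
\end{IEEEproof}

We can now assemble the design.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:three}]
In the union of the connections, every point except $0$ has an incoming edge.
Choose one such edge for each point, and keep only the terminals and their ancestors.
By Claim~\ref{cl:disjoint}, the path from a terminal towards the root stays on wires of its literal until it reaches the exit, and then follows the core.
Every literal occurs in $\Phi$, so all cores are kept.
By Claim~\ref{cl:empty}, each terminal is a leaf and belongs to only one clause.

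Translate this tree by $e_1$, add $0$ as a new root, and double it.
The result is a scaffold, in which we keep the names of the old points.
For each variable $X$, mark the core point $z(X)-e_o$ as a switch of types $k,l$.
It has one child by Claim~\ref{cl:disjoint}.
For each clause, let its terminals form a test.
Condition (T1) holds by construction.
Condition (T2) follows from Claim~\ref{cl:empty}, since the terminals now have even level and the midpoints have odd level.
Condition (T3) holds because $|p|-t=4(|J|-1)\le8$.
We obtain a closed design, and hence a complete input.

The grid has $O(K^n)$ points, and each of the $O(K^n)$ gadgets adds $O(1)$ points.
Every node and every test contributes $O(1)$ blocks, so
\[
m=O(K^n)=O(N^{n/(n-1)}).
\]
All lengths have coordinates $O(K)$.
Distinct nodes contribute distinct lengths.
The length of a probe or filler determines the apex, which determines $\lambda(C)$ and so is shared by $O(1)$ tests.
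Hence the multiplicity is at most a constant $\mu_0$.

Suppose that a prefix code exists, and apply Lemma~\ref{lem:force}.
Make a variable true if and only if the pool of its switch contains a rod of the type of its positive literal.
By part i), each clause has a terminal of some type $i$ whose pool contains an $i$-rod.
No node after the switch on the path to this terminal has direction $i$.
By part ii), the pool of the switch contains an $i$-rod, and by part iii), the literal is true.
So $\Phi$ is satisfiable.

Conversely, take a satisfying assignment and a variable $X$.
If its true literal has type $k$, the paths from the switch to the terminals of that literal form a $k$-lane.
If it has type $l$, start the paths at the core point $z(X)-e_o-e_k$ instead, which gives an $l$-lane.
The lanes of different variables are disjoint by Claim~\ref{cl:disjoint}.
By Lemma~\ref{lem:lane}, every test has a leaf $w^i$ with an $i$-rod.
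Cut the probe out of this rod, and cut everything else at the leaves of the test into fillers.
This gives a tree-decodable code.

The reduction takes polynomial time, so NP-completeness follows from Theorem~\ref{thm:brute}.
Since $m^{1-1/n}=O(N)$, an algorithm with running time $2^{o(m^{1-1/n})}$ would decide the 3-colorability of $G$ in time $2^{o(N)}$.
\end{IEEEproof}

\subsection{Application to Optimal Codes}

For a source with probabilities $p_1,\ldots,p_m$, a code is \emph{optimal} in its class if it minimizes the expected description length $\sum_{j=1}^mp_j\sum_i\ell^j_i\ln q_i$.
For a prefix code, this quantity is at least the entropy in nats, with equality if and only if $p_j=\prod_iq_i^{-\ell^j_i}$ for all $j$ \cite[Thm.~2]{decision}.
As in \cite{selvage}, we choose the probabilities so that equality determines the lengths.

\begin{corollary}\label{cor:opt}
Let $n\ge3$, and let $q_1,\ldots,q_n$ be multiplicatively independent.
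Given $m$ rational probabilities, it is NP-hard to find an optimal prefix code, and it is NP-hard to find an optimal tree-decodable code.
Unless the ETH fails, neither can be found in time $2^{o(m^{1-1/n})}$.
\end{corollary}

\begin{IEEEproof}
Take the input built in the proof of Theorem~\ref{thm:three}, and put $p_j=\prod_iq_i^{-\ell^j_i}$.
These numbers have polynomial size and add up to $1$.
By multiplicative independence, a prefix code attains the entropy if and only if its lengths are $\ell^1,\ldots,\ell^m$.
If $G$ is 3-colorable, a tree-decodable code attains the entropy, so every optimal code of either class has these lengths.
Otherwise, no prefix code has them.
\end{IEEEproof}

\section{Concluding Remarks}

For fixed alphabets and under the ETH, we have determined the complexity of the existence problem up to logarithmic factors in the exponent in two cases.
The exponent is $m^{1-1/n}$ for $n\ge3$ and complete inputs whose multiplicity is bounded by a sufficiently large constant, and it is $m$ for $n\ge4$ and unrestricted inputs.
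For three channels and unrestricted inputs, we only locate it between $m^{2/3}$ and $m\log m$.
We also leave open whether the dependence on $\mu$ in Theorem~\ref{thm:alg} can be removed.

\appendix[Proof of Lemma~\ref{lem:graph}]

We route each edge through an intermediate point, following the idea of \cite{valiant}.

\begin{IEEEproof}
Let $\kappa=\lceil N^{1/(n-1)}\rceil$ and $K=8n\kappa$.
Place the vertices of $G$ at distinct points of $\{1,\ldots,\kappa\}^{n-1}\times\{1\}$.
The \emph{half-walk} from a vertex $a$ to a point $w\in\{1,\ldots,K\}^n$ changes coordinate $n$ first, and then coordinates $1,\ldots,n-1$ in order.
It runs along the line through $a$ in direction $n$, and along the lines
\begin{equation}\label{eq:line}
(w_1,\ldots,w_{i-1},\ast,a_{i+1},\ldots,a_{n-1},w_n),\qquad1\le i<n.
\end{equation}

Process the edges one at a time.
For an edge $ab$, choose $w$ so that none of the lines \eqref{eq:line} of the half-walks from $a$ and $b$ belongs to an earlier edge.
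An earlier half-walk can have the same $i$-th line as the one from $a$ only if its vertex agrees with $a$ in coordinates $i+1,\ldots,n-1$.
There are at most $4\kappa^i$ such half-walks, and each excludes the fraction $K^{-i}$ of the points $w$.
The total excluded fraction is at most $8\sum_{i=1}^{n-1}(\kappa/K)^i<1$, so a suitable $w$ exists and can be found by enumeration.
In the end, each point lies on at most $4+2(n-1)$ half-walks.

The two half-walks of $ab$ form a walk $y^0=a,y^1,\ldots,y^t=b$ with unit steps.
Put $a^0=a$.
For $1\le r\le t$, place at $y^r$ a new vertex $a^r$ and two further vertices which are adjacent to each other, to $a^{r-1}$ and to $a^r$.
These two can be properly colored if and only if $a^{r-1}$ and $a^r$ have the same color.
Replace the edge $ab$ by $a^tb$.
The resulting graph $H$, with $\pi$ mapping each vertex to its position, has the three required properties.
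\end{IEEEproof}

\end{document}
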